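# The Price of Free Initialization in Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) optimization is often started from historical evaluations, which incur no regret. The BBKB algorithm of Calandriello et al. (2020) is designed to absorb such data cheaply. Its authors observed that uniformly sampled initial data can make it worse, and asked whether the sparse approximation or the enlarged confidence radius is responsible.

In this paper, we show that the harm can persist with an exact posterior and any radius. With $n$ initial and $T$ online evaluations, the usual analysis gives regret $\tilde O(\gamma_T\sqrt{n+T})$, where $\gamma_T$ is the maximal information gain. We prove that for $n\gtrsim T$ this is tight for BBKB and for every acquisition function that increases with the posterior mean and variance. The initial data are uniform, unbiased and drawn from the same objective. Even for the Gaussian kernel, $O(T^2)$ free evaluations can turn $\tilde O(\sqrt T)$ regret into linear regret. Tuning the regularizer helps only in part: for polylogarithmic $\gamma_T$ the best rate becomes $\tilde\Theta(\min\{T,n^{1/6}T^{1/3}\})$. On decision sets of polynomial size, a new confidence bound restores the guarantee that holds without initialization.

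## 1 Introduction

GP optimization searches for the maximum of an unknown function $f$ on a decision set $\mathcal A$ using noisy evaluations. When historical data are available, the standard procedure is the following:

1. the learner conditions a GP on $n$ existing evaluations;
2. at each of $T$ steps, it selects a candidate $x_t$ using the posterior mean and variance;
3. it adds the feedback to the same posterior, immediately or at the end of a batch.

Only the last $T$ evaluations count toward the regret, so one expects a larger $n$ to help. However, Calandriello et al. (2020, Sec. 5) found that their batched sparse algorithm, BBKB, did better on an architecture search task without its uniformly sampled initial set. They left open which of two explanations applies.

**Approximation error.** The initial points may make the posterior harder to represent with a small dictionary.

**Excess exploration.** The confidence radius grows with the information in all the data, including data from irrelevant regions.

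Either problem could be repaired within the algorithm, by enlarging the dictionary or reducing the radius. We identify a third problem that survives both repairs.

**State of the art.** Without initialization, GP-UCB (Srinivas et al., 2010; Abbasi-Yadkori et al., 2011), its batched version (Desautels et al., 2014) and BBKB have regret $\tilde O(\gamma_T\sqrt T)$. For independent arms, historical data improve the guarantees of UCB (Shivaswamy and Joachims, 2012; Sentenac et al., 2025). Known drawbacks include biased histories (Cheung and Lyu, 2024) and the cost of processing them (Banerjee et al., 2022). Cheon et al. (2026) study the size of the initial design empirically, charging for the initial points.

The closest work concerns linear bandits. Vijayan et al. (2025) give an elimination algorithm that exploits offline data, and an example in which the usual analysis of warm-started LinUCB loses dimension factors. Chandak et al. (2026) give bounds based on Gaussian widths. Without initialization, Lattimore (2023) shows that adaptive sampling can bias the posterior mean, and Xu (2026) uses a large cloud of actions to inflate the radius of GP-UCB. To our knowledge, no earlier lower bound grows with the amount of unbiased initial data and holds for every radius.

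In regression, more data can increase the average error, and tuning the ridge penalty prevents this in isotropic models (Nakkiran et al., 2021). Our obstruction involves the *largest* error. It is a sequential form of the optimizer's curse (Smith and Winkler, 2006).

**Contributions.** We study all learners that never select a candidate when another has both larger posterior mean and larger posterior variance. We obtain the following worst-case rates for the best such learner, where $\lambda$ is the regularizer. Logarithms and the trivial caps ($T$ for regret, $1$ for simple regret) are omitted.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $\lambda=1$, $n\gtrsim T$, regret | $\gamma_T\sqrt n$ | $\gamma_T\sqrt n$ |
| tuned $\lambda$, $n\gtrsim\gamma_T^2T$, regret | $\gamma_T^{2/3}n^{1/6}T^{1/3}$ | $\gamma_T^{5/6}n^{1/6}T^{1/3}$ |
| tuned $\lambda$, $n\gtrsim\gamma_T^2T$, simple regret | $\gamma_T^{2/3}n^{1/6}T^{-2/3}$ | $\gamma_T^{2/3}n^{1/6}T^{-2/3}$ |

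The first upper bound follows from the usual analysis. The other entries are new, and the first lower bound also applies to BBKB itself. We also show that on decision sets of polynomial size, excess exploration alone causes regret $\gamma_T\sqrt n$, and that there it can be avoided.

## 2 Preliminaries

**Setting.** The set $\mathcal A$ has finite size $A$, and $k(x,x)\le1$. We identify candidates with their feature vectors. Several candidates may share a feature vector, as happens when the kernel ignores an inactive option. The objective is $f(x)=\langle\theta,x\rangle$ with $\|\theta\|\le1$, and all noise is i.i.d. $\mathcal N(0,1)$.

The $n$ initial points are independent and uniform on $\mathcal A$. They form the rows of $\Phi$ and have feedback $y^0$. With $f^\star=\max f$, the regret and the simple regret are
$$R_T=\sum_{t=1}^T\big(f^\star-f(x_t)\big),\qquad r_T=\min_{t\le T}\big(f^\star-f(x_t)\big).$$
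We let $\gamma_T$ be the maximum of $\log\det(I+K)$ over kernel matrices of $T$ candidates, with repetitions allowed. We write $\gamma=\max\{1,\gamma_T\}$.

**The posterior.** In the normalization of BBKB,
$$V_t=\lambda I+\Phi^\top\Phi+\sum_{s\le t}x_sx_s^\top,\qquad \hat\theta_t=V_t^{-1}\Big(\Phi^\top y^0+\sum_{s\le t}x_sy_s\Big),$$
$$\mu_t(x)=\langle\hat\theta_t,x\rangle,\qquad \sigma_t^2(x)=x^\top V_t^{-1}x.$$
The choice $\lambda=1$ matches the noise variance.

**Undominated learners.** Let $\mathtt{fb}(t)\le t$ be the last step whose feedback is available when $x_{t+1}$ is selected. A candidate $x$ is *dominated* if some $x'$ satisfies
$$\mu_{\mathtt{fb}(t)}(x')>\mu_{\mathtt{fb}(t)}(x)\quad\text{and}\quad\sigma_t(x')>\sigma_t(x).$$
An *undominated learner* never selects a dominated candidate. Examples are expected improvement, uncertainty sampling, and GP-UCB with any adaptively chosen multipliers $\beta_t\ge0$. In our lower bounds the learner may even know $f$.

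A learner is *$C$-batched* if, for every $t$, we have $\mathtt{fb}(t+1)\in\{\mathtt{fb}(t),t+1\}$ and
$$1+\sum_{s=\mathtt{fb}(t)+1}^t\sigma^2_{\mathtt{fb}(t)}(x_s)\le C.\tag{1}$$
Sequential learners are $1$-batched. Condition (1) implies $\sigma^2_{\mathtt{fb}(t)}\le C\sigma_t^2$ (Calandriello et al., 2020, App. B).

**BBKB.** BBKB projects the data onto the span of a dictionary of evaluated points and computes $\tilde\mu,\tilde\sigma$ from the projected data. It maximizes $\tilde\mu_{\mathtt{fb}(t)}+\beta_t\tilde\sigma_t$ and ends a batch when (1), with $\tilde\sigma$ in place of $\sigma$, would fail. It then redraws the dictionary. Each evaluated point $x$ is kept independently with probability $\min\{1,\bar q\,\tilde\sigma^2(x)\}$, using the variances from the start of the batch.

Following its initialization procedure, we assume that the first dictionary is a subset of the initial points with $\sigma_0^2/3\le\tilde\sigma_0^2\le3\sigma_0^2$ on $\mathcal A$.

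**Controlling regret after initialization.** For $\lambda\ge1$, the elliptical potential inequality gives
$$\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le2\gamma_T.\tag{2}$$
For $\lambda=1$, the standard radius is $\beta=1+\sqrt{\gamma_{n+T}+2\log(1/\delta)}$, and optimism gives regret $O(\beta\sqrt{CT\gamma_T})$. Subadditivity gives $\gamma_{n+T}\le(2+n/T)\gamma_T$. For fixed $C$ we therefore have
$$R_T=\tilde O\big(\gamma\sqrt{n+T}\big).\tag{3}$$
Here $n$ enters only through the radius, which suggests that a better radius could remove it.

## 3 Limits of Initialized GP Optimization

In this section we show that no radius does. Throughout, $o(1)$ refers to $T\to\infty$ with $C$ fixed, uniformly over the learner and all other parameters. "With high probability" (w.h.p.) means with probability $1-o(1)$. Full proofs are in the appendix.

### 3.1 An example with the Gaussian kernel

**Theorem 1.** *Let $n=(30T)^2$. There is an instance with the Gaussian kernel in which $\gamma_T\le2\log(1+T)+1$ and half of the candidates are optimal, with the following property. W.h.p., an undominated learner with $\lambda=1$ and arbitrary delays never selects an optimal candidate, and $R_T\ge0.86\,T$.*

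Without initialization, GP-UCB has regret $\tilde O(\sqrt T)$ on this instance. Coverage is not the problem, since about half of the initial evaluations are optimal.

**Proof sketch.** The suboptimal candidates form a high-dimensional cube of radius about $T^{-1/2}$. The initial noise accumulates in $\hat\theta_0$ as a vector of length about $\sqrt{n/T}$. The vertex aligned with this vector receives a spurious mean of order $\sqrt n/T$. The $T$ online evaluations carry too little information to remove it.

### 3.2 Regret analysis

**Theorem 2.** *Fix $C\ge1$. There is $c>0$, depending only on $C$, such that the following holds for large $T$ and all integers $1\le g\le\sqrt T$ and $n\ge T\log^2T$. There is a linear-kernel instance with $\gamma_T\le4g\log(1+T)$ and a maximizer $x^\star$ that exceeds every other candidate by at least*
$$c\min\{1,\ g\sqrt n/T\}.$$
*With $\lambda=1$, each of the following learners w.h.p. never selects $x^\star$:*

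*(a) any undominated $C$-batched learner;*

*(b) BBKB with threshold $C$, $\bar q\ge15\log T$ and any multipliers $\beta_t\ge0$.*

*In particular, $R_T\ge c\min\{T,g\sqrt n\}$.*

Thus (3) is tight in $n$ and $\gamma_T$ simultaneously, up to logarithms. The oversampling prescribed in BBKB's regret theorem satisfies the condition on $\bar q$.

**Discussion.** Neither proposed explanation accounts for this failure. The multipliers are arbitrary, and the proof shows that BBKB's posterior is *exact* at the start of every batch. Nor is the failure information-theoretic, since keeping only $T$ of the initial points restores $\tilde O(\gamma\sqrt T)$ by (3). It comes from pooling all the data in one posterior and acting on its mean and variance.

**Proof sketch.** A cube of radius about $\sqrt{g/T}$ raises the spurious mean to order $g\sqrt n/T$. However, about $T/g$ evaluations could now correct it, so the learner must be kept from making them.

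We give $x^\star$ many *twins*, which share an unexplored feature $u$ with it and also carry a vertex of the cube. Some twin always dominates $x^\star$. When an overestimated twin is evaluated, the posterior attributes the low feedback to $u$. This lowers the twins and $x^\star$ together and preserves their order.

We also add $g$ pairs of *decoys* of intermediate value. After $O(T/g)$ twin evaluations, a twin can compete with the decoys only if its spurious mean clearly exceeds the average over earlier twin evaluations. That average is bounded, so the number of twin evaluations can grow by only another constant factor.

### 3.3 Tuning the regularizer

Increasing $\lambda$ suppresses noise, and it can improve GP-UCB without initialization (Whitehouse et al., 2023). We therefore allow a different regularizer at every step.

**Theorem 3.** *There is an absolute $c>0$ such that the following holds for large $T$ and all integers $1\le g\le\sqrt T/\log T$ and $n\ge g^2T\log^3T$. There is a linear-kernel instance with $\gamma_T\le4g\log(1+T)$ and a maximizer $x^\star$ that exceeds every other candidate by at least*
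$$c\min\{1,\ g^{2/3}n^{1/6}T^{-2/3}\}.$$
*Suppose each selection of a learner is undominated for some adaptively chosen $\lambda_t>0$, with arbitrary delays. Then w.h.p. it never selects $x^\star$.*

**Proof sketch.** The initial design has nearly the same eigenvalue along the signal as along the noisy directions. Every $\lambda$ shrinks both by the same factor, so none changes their order.

In Theorems 2 and 3 the initial set also misses $x^\star$ w.h.p. The gaps therefore bound the simple regret even if the initial points are counted.

## 4 Extensions

In this section we give upper bounds that complement Theorem 3, and we treat small decision sets.

**A confidence bound for initialized posteriors.** The next result separates the initial noise from the online noise.

**Theorem 4.** *Fix any $n$ initial points, chosen independently of their noise. Let $\lambda\ge1$, $\delta\in(0,1)$ and $\ell=\log(4/\delta)$, and put*
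$$H=\min\Big\{\log(2A),\ 2\gamma+\frac{4\gamma n}{\lambda T}\Big\},\qquad\zeta=\sqrt{\frac{8\gamma(H+\ell)}{\lambda T}},\qquad\beta_t=\sqrt\lambda+4\sqrt{\gamma+\ell}+\zeta\sqrt t.$$
*For any learner, with probability at least $1-\delta$, all $0\le t\le T$ and $x\in\mathcal A$ satisfy*
$$|\mu_t(x)-f(x)|\le\zeta+\beta_t\sigma_t(x).$$
*Consequently, for fixed $C$ and exact posteriors, each of the following holds with probability at least $1-\delta$.*

1. *$C$-batched GP-UCB with multiplier $\sqrt C\beta_T$ and $\lambda=\max\{\gamma,(\gamma^2n/T)^{1/3}\}$ has $R_T=\tilde O(\gamma\sqrt T+\gamma^{5/6}n^{1/6}T^{1/3})$.*
2. *The same algorithm with $\lambda=1$ has $R_T=O\big(\gamma\sqrt{T\log(4A/\delta)}\big)$, for every $n$.*
3. *Let $\lambda=\max\{1,(\gamma n/T)^{1/3}\}$ and $T\ge2$. Maximizing $\sigma_t$ for $T-1$ steps and then maximizing $\mu_{T-1}$ gives $r_T=\tilde O(\gamma/\sqrt T+\gamma^{2/3}n^{1/6}T^{-2/3})$.*

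All three learners are undominated. The proof splits the initial noise into a part of dimension $O(\gamma)$ and a part that changes every prediction by at most $\zeta$. The second part is handled by the $\zeta\sqrt t$ enlargement used for misspecified bandits (Zanette et al., 2020; Lattimore et al., 2020).

**Small decision sets.** The instances of Section 3 have exponentially many candidates, and part 2 shows that this is necessary. With the usual radius, however, the full loss already occurs on small sets.

**Proposition 1.** *For the parameters of Theorem 2, there is an instance with $A\le n^4$ and the same bounds on $\gamma_T$ and on the gap, with the following property. If $\lambda=1$ and all multipliers are at least $\sqrt{\log\det V_0}$, then GP-UCB w.h.p. never selects $x^\star$. The same holds for BBKB as in Theorem 2(b).*

BBKB's radius is constructed to exceed this quantity. On sets of polynomial size, excess exploration is therefore a real cause of harm, and part 2 of Theorem 4 removes it for the exact posterior.

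**Limitations.** A factor $\gamma_T^{1/6}$ remains open for cumulative regret with tuned $\lambda$. It is polylogarithmic in the regime where BBKB runs in near-linear time. Our lower bounds do not cover rules that use the joint posterior, such as Thompson sampling. They are also asymptotic, and the constant in Theorem 2 is very small. They answer the question of Calandriello et al. in the worst case, but do not determine the cause in that particular experiment.

## A Preliminary results

We use five standard facts. Matrix norms are operator norms unless marked otherwise.

**(F1) Variances.** The function $\sigma_t$ is a norm, and $\sigma_t^2(x)\ge\langle x,v\rangle^2/(v^\top V_tv)$ for all $v\ne0$. If $X^\top X\preceq V_t$, then $\sigma_t(X^\top\alpha)\le\|\alpha\|$.

**(F2) Information gain.** If all candidates lie within distance $\varepsilon$ of an $r$-dimensional subspace, then $\gamma_T\le r\log(1+T)+T\varepsilon^2$. This follows from $\log\det(I+K_1+K_2)\le\log\det(I+K_1)+\operatorname{Tr}K_2$ for $K_1,K_2\succeq0$.

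**(F3) Self-normalized bound** (Abbasi-Yadkori et al., 2011, Thms. 1–2). Let $p_s$ be predictable vectors and $W_t=I+\sum_{s\le t}p_sp_s^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s\le t}p_s\eta_s\Big\|_{W_t^{-1}}\le\sqrt{\log\det W_t+2\log(1/\delta)}.$$
On this event, the ridge estimate with design $(p_s)$ and $\lambda=1$ has $W_t$-norm error at most $1$ plus the right-hand side.

**(F4) Noise sums.** If $\sum_s\|p_s\|^2\le L$ surely, Doob's inequality gives $\max_t\|\sum_{s\le t}p_s\eta_s\|^2\le L\log T$ w.h.p. For predictable $c_s\in\{0,\pm1\}$, with probability at least $1-2/T^2$,
$$\Big(\sum_{s\le t}c_s\eta_s\Big)^2\le6\log T\sum_{s\le t}c_s^2\qquad\text{for all }t\le T.$$
Indeed, the nonzero terms form an initial segment of an i.i.d. Gaussian sequence, and we take a union bound over its length.

**(F5) Block elimination.** Split a design into column blocks $[E\ \ Z]$, and let $G=I-E(\lambda I+E^\top E)^{-1}E^\top$. The ridge estimate $(\hat e,\hat w)$ satisfies
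$$(\lambda I+Z^\top GZ)\hat w=Z^\top Gy,\qquad\hat e=(\lambda I+E^\top E)^{-1}E^\top(y-Z\hat w).$$
Moreover $0\preceq G\preceq I$ and $\|(I-G)\eta\|\le\|\Pi_E\eta\|$, where $\Pi_E$ projects onto the range of $E$.

**Common and rare candidates.** In the linear instances, each of $J$ *rare* feature vectors occurs once in $\mathcal A$. The *common* ones are replicated in prescribed proportions until there are at least $nTJ$ copies in total. With probability at least $1-1/T$, all initial points are common. Conditionally on this, they are i.i.d. with the prescribed proportions.

## B Proofs from Section 3

### B.1 Gaussian kernel (proof of Theorem 1)

**Construction.** Let $\varepsilon^2=1/(10T)$, and take $D$ sufficiently large in terms of $n$. The candidates are the pairs $(j,z)\in\{0,1\}\times\{\pm1\}^D$. We map $(0,z)$ to $(2,0)\in\mathbb R\times\mathbb R^D$ and $(1,z)$ to $(0,\varepsilon z/\sqrt D)$. Let $k(x,x')=e^{-\|x-x'\|^2/2}$ and $f=k(\cdot,(2,0))$. Class $0$ has value $1$, and class $1$ has a value in $(0,e^{-2})$.

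For orthonormal $o,u$, feature vectors for the two classes are
$$\theta=e^{-2}o+\sqrt{1-e^{-4}}\,u\qquad\text{and}\qquad e^{-\varepsilon^2/2}o+\psi(z).$$
Here $\psi(z)\perp o,u$ and $\langle\psi(z),\psi(z')\rangle=e^{-\varepsilon^2}(e^{\varepsilon^2\langle z,z'\rangle/D}-1)$. In particular $\|\psi(z)\|^2=1-e^{-\varepsilon^2}\le\varepsilon^2$, so (F2) gives the bound on $\gamma_T$.

**Initial noise.** W.h.p. each class receives $(1/2+o(1))n$ initial points. Let $z_s$ and $\eta'_s$ be the sign vectors and noises of those in class $1$. W.h.p. $\|\eta'\|=(1+o(1))\sqrt{n/2}$, and $|\langle z_s,z_{s'}\rangle|\le D/n^2$ for all $s\ne s'$. The matrix with rows $\psi(z_s)$ then has squared norm at most $(1+1/n)\varepsilon^2$. Hence $b=\sum_s\eta'_s\psi(z_s)$ satisfies $\|b\|\le(1+o(1))\varepsilon\|\eta'\|$.

Put $z=\operatorname{sign}(\sum_s\eta'_sz_s)$ and $c_s=\langle z,z_s\rangle/D$. Near-orthogonality gives $\sum_sc_s^2\le2$. Also,
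$$\sum_s\eta'_sc_s=\frac1D\sum_{i=1}^D\Big|\sum_s\eta'_sz_{s,i}\Big|.$$
Given $\eta'$, the $D$ terms are i.i.d. with second moment $\|\eta'\|^2$. Their mean is at least $\|\eta'\|/\sqrt2$ by Khinchin's inequality (Szarek, 1976). So w.h.p. their average is at least $0.7\|\eta'\|$. Using $|e^v-1-v|\le v^2$ for $|v|\le1$, we obtain
$$\langle\psi(z),b\rangle\ge(0.7-o(1))\varepsilon^2\|\eta'\|.$$

**Online steps.** Apply (F5) to all data up to any step, with $E$ holding the coordinates $o,u$. Then $\|Z\|^2\le(T+2)\varepsilon^2\le1/9$. Since $y=E\theta+\eta$,
$$Z^\top Gy-b=Z^\top GE\theta+(Z^\top\eta-b)-Z^\top(I-G)\eta.$$
W.h.p. each term has norm $O(\sqrt{\log T})$ at all steps. For the first, $\|GE\|\le1/2$. For the second, use (F4). For the third, the range of $E$ is spanned by the two class indicators. Each class has at least $n/3$ observations, with noise sum $O(\sqrt{n\log T})$ by (F4).

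Since $\|(I+Z^\top GZ)^{-1}-I\|\le0.1$, it follows that
$$\langle\psi(z),\hat w\rangle\ge(0.6-o(1))\varepsilon^2\sqrt{n/2}>1.2.$$
Also $\|\hat w\|=O(\sqrt T)$ and $E^\top E\succeq\Omega(n)I$, so (F5) gives $\|\hat e-\theta\|=O(\sqrt{T/n})=o(1)$.

Thus at every step, class $0$ has mean $1+o(1)$ and variance at most $3/n$. The candidate $(1,z)$ has mean at least $1.1$. By (F1) with $v=\psi(z)$, its variance is at least $\varepsilon^2/2>3/n$. So class $0$ is always dominated. ∎

### B.2 Regret analysis (proof of Theorem 2)

**Construction.** Set
$$m=\lceil T/g\rceil,\qquad M=8C(2eC)^{14},\qquad\varepsilon^2=\frac1{680Mm},\qquad\rho=\sqrt{17}\,\varepsilon,$$
$$D=\big\lfloor\min\{n\varepsilon^2/6,\ m\}\big\rfloor-1,\qquad a^2=\frac{6(D+1)}n,\qquad\Delta=\frac{\varepsilon\sqrt D}{10}.$$
Then $a\le\varepsilon$, $\rho^2Mm=1/40$ and $\Omega(\log^2T)\le D\le T$. Up to constants depending on $C$, we have $\Delta\asymp\min\{1,g\sqrt n/T\}$.

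Take orthonormal vectors $o,u,e_1,\dots,e_g,w_0,\dots,w_D$, and let $\theta=o/2+2\Delta u$. For $z\in\{\pm1\}^{D+1}$, let
$$p_z=4\varepsilon z_0w_0+\frac\varepsilon{\sqrt D}\sum_{i=1}^Dz_iw_i,\qquad\text{so that }\|p_z\|=\rho.$$

| Candidate | Feature | Value |
|---|---|---|
| common, proportion $1/2$ | $-o$ | $-1/2$ |
| common, proportion $1/(2D+2)$ each | $aw_i$ | $0$ |
| twins (rare) | $u/2+p_z$ | $\Delta$ |
| decoys (rare) | $\pm e_j/2+4\Delta o$ | $2\Delta$ |
| $x^\star$ (rare) | $u/2+4\Delta o$ | $3\Delta$ |

All norms are at most $1$, and the gap is $\Delta$. By (F2), $\gamma_T\le(g+2)\log(1+T)+g\le4g\log(1+T)$.

**Initial data.** Each $aw_i$ has expected count $3/a^2\ge\sqrt T$. By Chernoff's bound, w.h.p. $V_0$ is diagonal with entry at least $n/3$ at $o$, entries $1$ at $u$ and the $e_j$, and a block $W=(4+o(1))I$ on the $w_i$.

Let $\hat w^0$ be the $w$-part of $\hat\theta_0$. Given the design, its coordinates are independent centered Gaussians of variance $3/16+o(1)$. Hence w.h.p.
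$$\frac1D\sum_{i=1}^D|\hat w_i^0|=\sqrt{\frac3{8\pi}}+o(1)\in(0.345,0.346),\qquad\max_{0\le i\le D}|\hat w^0_i|\le D^{1/4}.$$
Define the spurious mean $h(p)=\langle p,\hat w^0\rangle$. Call the two twins with $z_i=\operatorname{sign}\hat w_i^0$ for all $i\ge1$ *aligned*. Then
$$|h(p_z)|\le3.5\Delta\ \text{ for all twins},\qquad h(p_z)\ge3.4\Delta\ \text{ for aligned twins}.\tag{4}$$

We prove by induction on $t$ that **the first $t$ selections are twins or decoys, and at most $Mm$ of them are twins**. Assume this for $t$. The noise events below hold w.h.p. simultaneously for all steps up to the first failure of the claim.

**Step 1: the decoys.** The matrix $V_t$ has no entries linking the coordinates $(o,e)$ with $(u,w)$. Applying (F3) to the first block gives, for all $t'\le t$,
$$|\mu_{t'}(o)-\tfrac12|\le\Big(1+\sqrt{(g+1)\log(1+n+T)+2\log T}\Big)\sqrt{3/n}=o(1).$$
Some pair of decoys has been selected at most $m$ times. Apply (F1) with $v=e_j$ to this pair, and choose the sign with the larger mean. This gives a decoy $x$ with
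$$\mu_{\mathtt{fb}(t)}(x)\ge1.9\Delta,\qquad\sigma_t^2(x)\ge\frac1{m+4}.\tag{5}$$

**Step 2: the spurious means persist.** Fix $t'\le t$. Let $u/2+p_1,\dots,u/2+p_N$ be the twins selected by then, with noises $\eta_1,\dots,\eta_N$. Let $U=\mu_{t'}(u/2)$, and write the $w$-part of $\hat\theta_{t'}$ as $\hat w^0+d$. Put $\omega=\rho\|d\|$ and $v_s=\Delta-h(p_s)-\langle p_s,d\rangle$. By (4), $|v_s|\le4.5\Delta+\omega$. The normal equations are
$$(N+4)U=\sum_s(v_s+\eta_s),\qquad Wd=\sum_sp_s(v_s+\eta_s-U).\tag{6}$$

Apply (F4) to the first $\lfloor Mm\rfloor$ twin selections. Both $|\sum_s\eta_s|$ and $\|\sum_sp_s\eta_s\|/\rho$ are at most $\sqrt{Mm\log T}$. This is $o(m\Delta)$, because $D/\log T\to\infty$.

The first equation in (6) gives $N|U|\le N(4.5\Delta+\omega)+o(m\Delta)$. The second then gives $3\|d\|\le\rho Mm(10\Delta+2\omega)$. Multiplying by $40\rho$ yields $120\omega\le10\Delta+2\omega$, so $\omega\le\Delta/10$. Therefore every twin satisfies
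$$|\mu_{t'}(u/2+p)-U-h(p)|\le\Delta/10.\tag{7}$$
If $N\ge m$, let $\bar h=N^{-1}\sum_sh(p_s)$. The first equation in (6) gives $U\le1.1\Delta-\bar h+o(\Delta)$, so
$$\mu_{t'}(u/2+p)\le h(p)-\bar h+1.3\Delta.\tag{8}$$

**Step 3: the next selection is a twin or a decoy.** Common candidates have variance at most $\max\{3/n,\varepsilon^2\}$ and mean at most $\varepsilon D^{1/4}+\omega<\Delta$. They are dominated by the decoy in (5).

Next take $t'=\mathtt{fb}(t)$. The mean of $x^\star$ is at most $U+2.1\Delta$. By (4) and (7), both aligned twins have mean at least $U+3.3\Delta$. It remains to compare variances.

Write the aligned twins as $u/2+q\pm4\varepsilon w_0$, where $\|q\|=\varepsilon$. With $N$ now counting twins up to step $t$,
$$V_tu=(1+N/4)u+\tfrac12\sum_sp_s.\tag{9}$$
Take the inner product with $V_t^{-1}q$. Using $u\perp q$, $V_t\succeq V_0$ and $W\succeq3I$, we get
$$\big|\tfrac12u^\top V_t^{-1}q\big|=\frac1{N+4}\Big|\sum_sp_s^\top V_t^{-1}q\Big|\le\frac{\rho\varepsilon}3.$$
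Also $w_0^\top V_tw_0\le4+o(1)+1/40\le5$, so $\sigma_t^2(w_0)\ge1/5$. By the parallelogram identity, one aligned twin has variance at least
$$\sigma_t^2(u/2)-\tfrac23\rho\varepsilon+\tfrac{16}5\varepsilon^2\ \ge\ \sigma_t^2(u/2)+0.4\,\varepsilon^2.$$
On the other hand, the block structure gives
$$\sigma_t^2(x^\star)\le\sigma_t^2(u/2)+48\Delta^2/n=\sigma_t^2(u/2)+o(\varepsilon^2).$$
Hence $x^\star$ is dominated.

**Step 4: counting twins.** Consider the batches up to step $t+1$, truncating the last one there. Suppose a batch raises the twin count from $N$ to $N'>N$. At its start, each twin has variance at least $1/(N+4)$, by (F1) with $v=u$. Condition (1), at the selection of its last twin, gives $N'-N-1\le(C-1)(N+4)$. Hence $N'\le C(N+4)$.

If $N<4m$, then $N'\le8Cm$.

If $N\ge4m$, then $N'\le2CN$. Every twin differs from the average of the $N$ evaluated twins by a vector in the $w$-block of norm at most $2\rho$. By (F1), its standard deviation throughout the batch is at most
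$$\frac1{\sqrt N}+\frac{2\rho}{\sqrt3}\le\frac{0.6}{\sqrt m}<\frac1{\sqrt{m+4}}.$$
By (5), a selected twin must then have mean at least $1.9\Delta$. By (8), it has $h(p)\ge\bar h+\Delta/2$, where $\bar h$ is the average at the start of the batch. So the batch increases $\bar h$ by at least
$$\frac\Delta2\Big(1-\frac N{N'}\Big)\ge\frac\Delta2\cdot\frac{\log(N'/N)}{\log(2eC)}.$$
Here we used $(1-1/r)(1+\log r)\ge\log r$ for $r\ge1$.

By (4), the total increase of $\bar h$ is at most $7\Delta$. The product of the ratios $N'/N$ over these batches is therefore at most $(2eC)^{14}$. The twin count is at most $8Cm(2eC)^{14}=Mm$. This completes the induction and proves (a).

**Step 5: BBKB.** We add to the induction hypothesis that each dictionary spans all points evaluated before it was drawn.

Group evaluations into *types*: $-o$, each $aw_i$, all twins together, and each pair of decoys. A dictionary containing every evaluated type has the required span. This span is a coordinate subspace containing $o$ and all the $w_i$. The first dictionary contains all common types, because a missing type $x$ would have $\tilde\sigma_0^2(x)=\|x\|^2>3\sigma_0^2(x)$.

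With a spanning dictionary, $\tilde\mu$ and $\tilde\sigma$ are exact at the start of the batch, so (1) holds. Within the batch, $\tilde\sigma_t$ is computed from
$$\tilde V_t=V_{\mathtt{fb}(t)}+\sum_{s=\mathtt{fb}(t)+1}^tPx_sx_s^\top P,$$
where the projection $P$ can only delete $u$ or some of the $e_j$. This matrix has the same block structure as $V_t$, satisfies $\tilde V_t\succeq V_{\mathtt{fb}(t)}$, and has diagonal entries at most those of $V_t$. It satisfies either (9) or $\tilde V_tu=u$, and in the latter case $u^\top\tilde V_t^{-1}q=0$.

These are the only properties of the within-batch variance used in Steps 1–4. Since $\beta_t\ge0$, BBKB is undominated with respect to $(\tilde\mu_{\mathtt{fb}(t)},\tilde\sigma_t)$, so those steps apply.

Finally, consider a redraw at step $t$. Apply (F1) in the direction $o$, $w_i$, $u$ or $e_j$ associated with an evaluated type. It shows that $\sigma_t^2$ sums to at least $1/5$ over the evaluations of that type. The variances at the start of the batch are no smaller, so the type is missed with probability at most $e^{-\bar q/5}\le T^{-3}$. A union bound over at most $3T$ types and $T$ redraws proves (b). ∎

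### B.3 Tuned regularizer (proof of Theorem 3)

**Construction.** Set
$$m=\lceil T/g\rceil,\qquad\varepsilon=m^{-1/2},\qquad\Lambda=\big\lfloor\min\{(n/(2m))^{1/3},\ m\}\big\rfloor,$$
$$D=\Lambda^2,\qquad a^2=\frac{\Lambda(D+1)}n,\qquad\Delta=\frac{\varepsilon\sqrt\Lambda}3.$$
Then $a\le\varepsilon$, $T\varepsilon^2\le g$, $\Lambda\ge\frac12g\log T$ and $\Delta\le1/3$.

Take orthonormal $u,e_1,\dots,e_g,w_1,\dots,w_D$, and let $\theta=u$. The common candidates are $au,aw_1,\dots,aw_D$, in equal proportions. The rare candidates are $x^\star=\Delta u$ and the decoys
$$\pm\tfrac12e_j+\frac\varepsilon{\sqrt D}\sum_iz_iw_i,\qquad z\in\{\pm1\}^D.$$
The gap is $\Delta-a\ge\Delta/2$, which has the claimed order. The bound on $\gamma_T$ follows from (F2).

Each common candidate has expected count $\Lambda/a^2\ge\sqrt T$. So w.h.p. the initial design is diagonal, with entries $(1+o(1))\Lambda$ at $u$ and the $w_i$. Let $\Sigma$ be its $w$-block and $b$ the $w$-part of $\Phi^\top y^0$. Given the design, the coordinates of $b$ are independent centered Gaussians of variance $(1+o(1))\Lambda$. Hence w.h.p.
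$$\|b\|=(1+o(1))\Lambda^{3/2},\qquad\|b\|_1/\sqrt D=\big(\sqrt{2/\pi}+o(1)\big)\Lambda^{3/2}.$$

Suppose $x^\star$ has not yet been selected. We bound the posterior at all steps so far, using noise events that do not involve $\lambda$.

**The maximizer.** Only evaluations of $au$ involve $u$. Online evaluations add at most $g=o(\Lambda)$ to its design entry. By (F4), their noise together with the initial noise contributes $o(\Lambda)$ to its normal equation. Uniformly in $\lambda>0$,
$$\mu(x^\star)=(1+o(1))\frac{\Delta\Lambda}{\lambda+\Lambda},\qquad\sigma^2(x^\star)\le\frac{\Delta^2}{\lambda+\Lambda/2}\le\frac1{9\lambda+4.5m}.$$

**The decoys.** All remaining evaluations are pure noise. Let $E$ and $Z$ be the $e$-part and $w$-part of their online design. By (F5),
$$(\lambda I+\Sigma+Z^\top GZ)\hat w=b+Z^\top G\eta.$$
We have $\|Z\|^2\le g$. The columns of $E$ have disjoint supports, so (F4) gives $\|\Pi_E\eta\|^2\le6g\log T$ and $\|Z^\top\eta\|^2\le g\log T$. Thus $\|Z^\top G\eta\|=O(g\sqrt{\log T})=o(\Lambda^{3/2})$.

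The matrix on the left differs from $(\lambda+\Lambda)I$ by $o(\Lambda)$ in norm. Consequently, uniformly in $\lambda$,
$$\|(\lambda+\Lambda)\hat w-b\|=o(\Lambda^{3/2}).$$
Choose $z=\operatorname{sign}b$, an index $j$ used at most $m$ times, and the sign of $e_j$ with the larger mean. This decoy has
$$\mu\ge\frac{0.79\,\varepsilon\Lambda^{3/2}}{\lambda+\Lambda}>\frac{2\Delta\Lambda}{\lambda+\Lambda},\qquad\sigma^2\ge\frac1{4\lambda+m},$$
where the variance bound is (F1). Hence $x^\star$ is dominated for every $\lambda>0$ and every delay, and induction finishes the proof. ∎

## C Proofs from Section 4

### C.1 Confidence bound (proof of Theorem 4)

**A subspace close to all candidates.** For the analysis only, run uncertainty sampling for $T$ steps with $\lambda=1$ and no initialization. Let $\Sigma'$ be the sum of the outer products of the selected points. By (2) and monotonicity of variances, $x^\top(I+\Sigma')^{-1}x\le2\gamma/T$ on $\mathcal A$.

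Let $Q$ project onto the eigenvectors of $\Sigma'$ with eigenvalue at least $1$. Then $\operatorname{rank}Q\le\gamma/\log2\le2\gamma$, and
$$\|(I-Q)x\|^2\le\varepsilon^2:=4\gamma/T\qquad\text{for all }x\in\mathcal A.$$

**Splitting the initial noise.** Let $\eta^0$ be the initial noise and $B=V_0^{-1}\Phi^\top$. Let $\Pi$ project $\mathbb R^n$ onto the row space of $QB$, and put $v=B(I-\Pi)\eta^0$. Then $Qv=0$, and $\Pi$ is deterministic with rank at most $2\gamma$. With probability at least $1-e^{-\ell}$, we have $\|\Pi\eta^0\|\le\sqrt{2\gamma}+\sqrt{2\ell}$.

We claim that with probability at least $1-e^{-\ell}$,
$$\max_{x\in\mathcal A}|\langle x,v\rangle|\le\varepsilon\sqrt{2(H+\ell)/\lambda}=\zeta.\tag{10}$$
Note that $\langle x,v\rangle=\langle(I-Q)x,v\rangle$ and $\|B\|\le1/(2\sqrt\lambda)$. If $H=\log(2A)$, then (10) is a Gaussian union bound.

Otherwise, let $\nu_i$ be the eigenvalues of $\Phi^\top\Phi$. Those beyond the largest $\operatorname{rank}Q$ sum to at most $\operatorname{Tr}((I-Q)\Phi^\top\Phi)\le n\varepsilon^2$. Hence
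$$\|B\|_F^2=\sum_i\frac{\nu_i}{(\nu_i+\lambda)^2}\le\frac{2\gamma+n\varepsilon^2/\lambda}\lambda=\frac H\lambda.$$
Gaussian concentration gives $\|v\|\le\|B\|_F+\|B\|\sqrt{2\ell}$ with probability at least $1-e^{-\ell}$, which implies (10).

**Combining the terms.** We have $\Phi^\top\eta^0=\Phi^\top\Pi\eta^0+V_0v$ and $V_0=V_t-\sum_{s\le t}x_sx_s^\top$. Therefore
$$\hat\theta_t-\theta=v+V_t^{-1}\Big(-\lambda\theta+\Phi^\top\Pi\eta^0-\sum_{s\le t}x_s\langle x_s,v\rangle+\sum_{s\le t}x_s\eta_s\Big).$$
By (F1), the first three terms in parentheses have $V_t^{-1}$-norm at most $\sqrt\lambda$, $\|\Pi\eta^0\|$ and $\zeta\sqrt t$, respectively. Since $V_t\succeq I+\sum_{s\le t}x_sx_s^\top$, (F3) bounds the last by $\sqrt{\gamma+2\ell}$ with probability at least $1-e^{-\ell}$. The four bounds sum to at most $\beta_t$. Cauchy–Schwarz, (10) and a union bound give the confidence bound.

**Consequences.** Optimism and $\sigma_{\mathtt{fb}(t)}\le\sqrt C\sigma_t$ give
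$$f^\star-f(x_{t+1})\le2\zeta+2\sqrt C\beta_T\sigma_t(x_{t+1}).$$
By (2), $R_T\le2T\zeta+2\beta_T\sqrt{2CT\gamma}=O(\beta_T\sqrt{T\gamma})$. In part 1, $\zeta^2T=O(\lambda+\ell)$, so $\beta_T^2=O(\lambda+\ell)$. In part 2, $\beta_T^2=O(\gamma\log(4A/\delta))$. Substituting proves both parts.

In part 3, break ties by a fixed rule, so that the first $T-1$ selections do not depend on the noise. Apply the confidence bound at $t=0$, treating all $n+T-1$ points as initial. By (2), every standard deviation is then at most $\sqrt{2\gamma/(T-1)}\le\varepsilon$. Also $H/\lambda=O(\gamma+\lambda)$. Hence
$$r_T\le2(\zeta+\beta_0\varepsilon)=O\Big(\sqrt{\gamma(\gamma+\lambda+\ell)/T}\Big),$$
which is the claimed rate. ∎

### C.2 Small decision sets (proof of Proposition 1)

In the instance of Appendix B.2, delete the twins and replace $x^\star$ by $6\Delta o$, which still has value $3\Delta$. There are $2g+1$ rare candidates, so we can take $A\le n^4$ for large $T$.

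Suppose only decoys have been selected so far. Then (5) holds, and the common candidates are dominated as in Step 3. The maximizer has mean at most $3.1\Delta$ and standard deviation at most $6\Delta\sqrt{3/n}=o(m^{-1/2})$.

Since $W\succeq3I$, every multiplier is at least $\sqrt D$. The upper confidence bound of the decoy in (5) therefore exceeds that of $x^\star$ by at least
$$\tfrac12\sqrt{D/m}-1.2\Delta\ge5\Delta-1.2\Delta>0.$$
So the next selection is again a decoy. Step 5 extends the argument to BBKB. ∎
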